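\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{The optimal number of sensor transmissions in periodic event-triggered
output regulation under vanishing leader deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far periodic event-triggered (PET) mechanisms can reduce the
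sensor-to-controller traffic of a linear follower in cooperative output
regulation. The plant model is known, actuation is continuous, and a packet
carries the current measurement. The leader may differ from the trajectory
announced to the follower by $O(\ee^{-\gamma t})$, and this deviation reaches
the measurement. For a target decay rate $\beta<\gamma$ that is faster than that
of the open-loop plant, the least number of transmissions up to time $t$ has
order $\ln t$. Under a nonresonance condition it equals
$\log_q t+O(\ln\ln t)$, where $q$ is the root of an explicit polynomial formed
from the spectrum of the plant. The condition holds for almost every sampling
period in the single-output case and in the generic multi-output case. A fixed
schedule attains this count, and the lower bound holds even for triggers that
know the future. At $\beta=\gamma$ the least count jumps to order $t$. If the
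plant is unstable only through Jordan blocks on the imaginary axis, the least
count for asymptotic regulation has the order of the iterated logarithm. An
example shows that a resonant sampling period can be strictly better than almost
every other period.
\end{abstract}

\section{Introduction}

In cooperative output regulation, several followers track references and reject
disturbances generated by a common leader. The usual design combines a
distributed observer of the leader with a local controller \citep{SH,CLHH}.
Periodic event-triggered (PET) mechanisms \citep{HDT,HD} lower the traffic of
such a design by deciding, at each sampling instant, whether to send a packet.

\citet{ZSAL} used PET mechanisms between the agents (PETM-A), from sensor to
controller (PETM-B), and from controller to actuator (PETM-C). With continuous
actuation, they obtained exact regulation from exponentially decaying
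thresholds. Their PETM-B sends the current measurement minus a prediction
supplied by the controller. In their Table~3, this prediction lowers the number
of sensor packets from 971 to 34. Later work characterized the admissible
sampling periods of a distributed observer \citep{WSC} and treated nonlinear
followers \citep{ZSZ}. These results leave open how many sensor packets are
really needed.

Lower bounds are known in stationary settings. Data-rate theorems count bits
\citep{TM}, including the bits conveyed by silence \citep{PHL} and by timing
\citep{KTCF}. Closest in spirit to our work, \citet{AH} showed, under technical
assumptions, that event-triggered state feedback cannot have both a smaller
$\ell_2$ gain and a smaller average transmission rate than optimal periodic
control. \citet{PS} studied estimation from randomly erased output samples and
identified the role of eigenvalues whose ratios are roots of unity. \citet{Ba}
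counts the noisy samples needed to reconstruct the state at one fixed time. With
decaying thresholds, the optimal average rate turns out to be zero, and the
question becomes the growth of the count. We are not aware of an earlier sharp
result on this growth.

There are three difficulties. 1) The choice of transmission instants carries
information, as does silence. 2) One packet need not reveal the state, so the
prediction error depends on several past instants at once. 3) The sampled
observability matrix can be singular for particular combinations of instants.

We work with the follower model of \citet{ZSAL}, with one change: the leader may
deviate from its announced trajectory by $O(\ee^{-\gamma t})$. Some change of
this kind is needed for the question to be nontrivial (Remark~\ref{rem:model}).
Under the assumptions of Section~2, the contributions are the following.
\begin{itemize}
\item For nonresonant sampling periods, a fixed, nearly geometric schedule
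attains any rate $\beta<\gamma$ faster than the open-loop rate with
$\log_q t+O(\ln\ln t)$ packets. The number $q$ is given by (\ref{eq:q}).
\item Under the same conditions, no controller and no PET mechanism improves the
leading term, whatever the controller sends back to the sensor.
\item Without nonresonance, we find the optimal order of growth for all
$0\le\beta<\gamma$. The count is zero, unbounded but arbitrarily slow, of order
$\log^*t$, or of order $\ln t$. For $\beta=\gamma$ it has order $t$ if the plant
has a mode slower than $\ee^{-\gamma t}$. It follows that the controller of
\citet{ZSAL} needs order $t$ packets in this setting when $\gamma$ is small.
\end{itemize}

Section~2 states the problem and the tools. Section~3 contains the results,
Section~4 gives two examples, and Section~5 concludes. The longer proofs are in
the appendices.

\emph{Notations.} $\|\cdot\|$ is the Euclidean or induced norm, and $\col$
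stacks matrices vertically. The symbols $c$ and $\kappa$ denote positive
constants, and $\poly(t)$ denotes a quantity $c(1+t)^\kappa$. They may change
from line to line, but never depend on $t$ or on the transmission instants under
consideration. $\log^*t$ is the number of times $\ln$ must be applied to $t$ to
reach a value of at most $1$.

\section{Problem formulation and preliminaries}

\subsection{Problem formulation}

Each follower has its own sensor channel, so we fix one follower and omit its
index:
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu+Ev,\qquad e=Cx+Du+Fv,\qquad y=C_mx+D_mu+F_mv .
\end{equation}
Here $x\in\R^{n_x}$ is the state, $e$ is the regulation error and $y\in\R^p$ is
the measurement. The matrices are known. The leader signal is
\begin{equation}\label{eq:leader}
v(t)=v_*(t)+w(t),\qquad v_*(t)=\ee^{St}v_0,\qquad
\|w(t)\|\le\iota\,\ee^{-\gamma t},
\end{equation}
where $S$ is neutrally stable, $\iota,\gamma>0$, and $w$ is continuous and
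unknown. The network between the agents conveys the nominal data $(S,v_0)$, but
not $w$. We call the pair $(x(0),w)$ a \emph{scenario}.

The sensor has sampling period $T$. It transmits at instants $t_1<t_2<\cdots$ in
$\Omega_T=\{0,T,2T,\dots\}$, and the $k$th packet is $(t_k,y(t_k))$. Let $N(t)$
be the number of packets sent in $[0,t]$. The rule that selects the instants is
arbitrary. A \emph{controller} specifies $u(t)$ as a Borel function of $t$ and
of the packets sent before $t$, locally bounded in $t$. It may be nonlinear and
have unlimited memory. In the lower bounds it may also know $S$ and $v_0$
exactly.

We assume that the regulator equations
\begin{equation}\label{eq:reg}
XS=AX+BU+E,\qquad 0=CX+DU+F
\end{equation}
have a solution. With $\bar x=x-Xv_*$ and $\bar u=u-Uv_*$,
\begin{equation}\label{eq:bar}
\dot{\bar x}=A\bar x+B\bar u+Ew,\qquad e=C\bar x+D\bar u+Fw .
\end{equation}

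\begin{problem}
Say that the follower is \emph{regulated at rate} $\beta\in[0,\gamma)$ if
$\bar x(t)$ and $e(t)$ are $o(\ee^{-\beta t})$, and at rate $\gamma$ if they are
$O(\ee^{-\gamma t})$. Find the slowest growth of $N(t)$ that permits regulation
at rate $\beta$ in every scenario.
\end{problem}

The case $\beta=0$ is asymptotic regulation.

\begin{rem}\label{rem:model}
If $w=0$ and $(S,v_0)$ is known exactly, finitely many exact samples determine
all unstable modes, and the sensor can then stay silent forever. This conclusion
does not survive any uncertainty. The bound in (\ref{eq:leader}) has the form of
the threshold of PETM-A in \citet{ZSAL}, so $w$ is a deviation that such a
threshold leaves unreported. Their PETM-B packet differs from $-y(t_k)$ by a
quantity known to the controller, and is therefore covered by our model.
Messages from the controller to the sensor are covered as well, since the
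triggering rule is arbitrary.
\end{rem}

\subsection{Preliminaries}

\emph{1) Assumptions}

An eigenvalue $\lambda$ of $A$ is called \emph{slow} if $\re\lambda\ge-\gamma$,
and \emph{fast} otherwise.

\begin{assum}\label{as:1}
Every slow eigenvalue is controllable from $u$ and observable from $y$. Distinct
slow eigenvalues $\lambda,\lambda'$ satisfy $\ee^{\lambda T}\ne\ee^{\lambda'T}$.
\end{assum}

\begin{assum}\label{as:2}
The follower has estimates $\hat v,\hat X,\hat U$ such that $\hat v-v_*$,
$\hat X-X$ and $\hat U-U$ are $O(\ee^{-\gamma t})$.
\end{assum}

\begin{assum}\label{as:3}
$\operatorname{rank}\,[\,F_m,\ C_mE,\ C_mAE,\ \dots,\ C_mA^{n_x-1}E\,]=p$.
\end{assum}

For small $\gamma$, the first part of Assumption~\ref{as:1} is stabilizability
and detectability. The second part is the usual non-pathological sampling
condition. Assumption~\ref{as:2} holds for small $\gamma$ with the distributed
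observer of \citet[Theorem~1 and Lemma~2]{ZSAL} driven by the nominal leader. It
holds for every $\gamma$ if $(S,v_0)$ is relayed along a spanning tree.
Assumption~\ref{as:3} is used only in the lower bounds. For $p=1$ it says that
the transfer function from $v$ to $y$ is not zero.

\medskip
\emph{2) Spectral data and nonresonance}

Let $\alpha$ be the largest real part of an eigenvalue of $A$. List the slow
eigenvalues with multiplicity as $\lambda_1,\dots,\lambda_n$, by decreasing real
part, breaking ties by decreasing imaginary part. Put
\begin{gather*}
a_j=\re\lambda_j+\gamma\ \ (j\le n),\qquad a_j=0\ \ (j>n),\qquad
L=\lceil n/p\rceil,\\
b_l=a_{(l-1)p+1}-a_{lp+1}\quad(l=1,\dots,L).
\end{gather*}
If $n\ge1$, then $b_l\ge0$ and $\sum_l b_l=\alpha+\gamma$. Hence, for
$-\alpha<\beta<\gamma$, the equation
\begin{equation}\label{eq:q}
\sum_{l=1}^{L}b_l\,q^{-l}=\alpha+\beta
\end{equation}
has exactly one positive root $q$, and $q>1$.

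Choose a complex basis $V\in\CC^{n_x\times n}$ of the slow subspace with
$(A+\gamma I)V=VJ$, where $J$ is a \emph{lower} triangular Jordan matrix with
diagonal $\lambda_1+\gamma,\dots,\lambda_n+\gamma$. Define
\[
\Phi(s)=C_mV\ee^{Js}=\ee^{\gamma s}C_m\ee^{As}V .
\]
The $i$th columns of $\ee^{Js}$ and $\Phi(s)$ are bounded by
$\poly(s)\ee^{a_is}$ for $s\ge0$.

For instants $s_1>\dots>s_L$ in $\Omega_T$, let $M$ consist of the first $n$
rows of $\col(\Phi(s_1),\dots,\Phi(s_L))$. Its $i$th row belongs to the instant
$\tau_i=s_{\lceil i/p\rceil}$. Let $M'$ be $M$ without its first column and its
last row, with $\det M'=1$ if $n=1$.

\begin{defn}
The period $T$ is \emph{nonresonant} if, for all such instants,
\begin{equation}\label{eq:nr}
|\det M|\ge\frac{\exp\big(\sum_{i=1}^{n}a_i\tau_i\big)}{\poly(s_1)},\qquad
|\det M'|\ge\frac{\exp\big(\sum_{i=1}^{n-1}a_{i+1}\tau_i\big)}{\poly(s_1)} .
\end{equation}
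\end{defn}

\begin{prop}\label{prop:nr}
Suppose that the slow eigenvalues are observable from $y$.
\begin{enumerate}
\item[1)] If $p=1$ and the slow eigenvalues are real, every $T>0$ is
nonresonant.
\item[2)] If $p=1$, almost every $T>0$ is nonresonant.
\item[3)] If the slow eigenvalues are simple and no square submatrix of $C_mV$
is singular, almost every $T>0$ is nonresonant.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:nr}.
\end{proof}

Repeated eigenvalues are allowed in 1) and 2). In 3), each minor of $C_mV$ is a
nonzero polynomial in the entries of $C_m$, so the condition on the minors holds
for almost every $C_m$.

The next lemma identifies the prediction error left by the last $L$ packets.

\begin{lem}\label{lem:cramer}
Let $T$ be nonresonant, let $s_1>\dots>s_L$ lie in $\Omega_T$, and let
$t\ge s_1$. Put $\Psi=\alpha t-\sum_{l}b_ls_l$. Then:
\begin{enumerate}
\item[1)] $\ee^{-\gamma t}\|\ee^{Jt}M^{-1}\|\le\poly(t)\,\ee^{\Psi}$.
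\item[2)] There is $\zeta\in\CC^{n_x}$ with $\|\zeta\|\le1$ and
$\|\ee^{At}\zeta\|\ge\ee^{\Psi}/\poly(t)$, such that
$\ee^{\gamma s}\|C_m\ee^{As}\zeta\|\le1$ for all
$s\in[0,s_L]\cup\{s_1,\dots,s_{L-1}\}$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $\Theta=\sum_ia_i\tau_i$ and $h_i=\sum_{j=i}^n(a_j-a_{j+1})\tau_j\ge0$. Then
\begin{equation}\label{eq:h}
a_it-h_i=\sum_{j=i}^n(a_j-a_{j+1})(t-\tau_j)\le a_1t-h_1=\Psi+\gamma t .
\end{equation}
Delete column $i$ and any one row of $M$, and expand the determinant. By the
rearrangement inequality and $a_j\ge0$, its modulus is at most
\begin{equation}\label{eq:minor}
\poly(t)\exp\Big(\sum_{j<i}a_j\tau_j+\sum_{j>i}a_j\tau_{j-1}\Big)
=\poly(t)\,\ee^{\Theta-h_i}.
\end{equation}
By Cramer's rule and (\ref{eq:nr}), row $i$ of $M^{-1}$ is bounded by
$\poly(t)\ee^{-h_i}$. Together with (\ref{eq:h}), this gives 1).

For 2), let $\vartheta$ be $\ee^{-\Theta}$ times the last column of the adjugate
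of $M$. Then $\|\vartheta\|\le\poly(t)$ by (\ref{eq:minor}), and
$|\vartheta_1|=\ee^{-\Theta}|\det M'|\ge\ee^{-h_1}/\poly(t)$. Since $J$ is lower
triangular, $\|\ee^{Jt}\vartheta\|\ge\ee^{a_1t}|\vartheta_1|$.

For a row vector $\ell$, the number $\ee^{\Theta}\ell\vartheta$ is the
determinant of $M$ with its last row replaced by $\ell$. It vanishes for the
rows of $\Phi(s_1),\dots,\Phi(s_{L-1})$, because $(L-1)p\le n-1$. For a row of
$\Phi(s)$ with $0\le s\le s_L=\tau_n$, rearrangement bounds it by
$\poly(t)\ee^{\Theta}$. Thus $\zeta=V\vartheta/\poly(t)$, with a large enough
denominator, has all the required properties.
\end{proof}

\emph{3) A random scenario}

The lower bounds use a deviation that perturbs each sample separately and leaves
no lasting trace in the state.

\begin{lem}\label{lem:bump}
Under Assumption~\ref{as:3}, there are smooth matrix functions $W,Z$, compactly
supported in $(-T/2,T/2)$, such that $\dot Z=AZ+EW$ and $C_mZ(0)+F_mW(0)=I_p$.
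\end{lem}

\begin{proof}
Let $\chi(s)=\det(sI-A)$ and $Q(s)=\operatorname{adj}(sI-A)E$, and write
$C_mQ(s)+\chi(s)F_m=\sum_jP_js^j$. A row vector that annihilates every $P_j$
annihilates $F_m+C_m(sI-A)^{-1}E$, so it is zero by Assumption~\ref{as:3}. Hence
$\sum_jP_jY_j=I_p$ for some matrices $Y_j$. Take a smooth $Y$, compactly
supported in $(-T/2,T/2)$, with $Y^{(j)}(0)=Y_j$. Then $W=\chi(d/dt)Y$ and
$Z=Q(d/dt)Y$ are as required.
\end{proof}

Let $\xi$ and $\nu_s$ $(s\in\Omega_T)$ be independent and uniformly distributed
on $[-\delta,\delta]^{n_x}$ and $[-\delta,\delta]^p$, respectively. Set
\begin{equation}\label{eq:scen}
w(t)=\sum_{s\in\Omega_T}\ee^{-\gamma s}W(t-s)\nu_s,\quad
z(t)=\sum_{s\in\Omega_T}\ee^{-\gamma s}Z(t-s)\nu_s,\quad
\bar x(0)=\xi+z(0).
\end{equation}
Fix $\delta>0$ so small that (\ref{eq:leader}) holds. Let $\PP$ denote the law
of this scenario. It does not depend on the controller.

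\section{Main results}

We first give a control law, then show that its number of transmissions is
optimal, and finally treat resonant periods and the remaining rates.

\subsection{A control law with a geometric schedule}

Choose $K$ such that $A+BK+\gamma I$ is Hurwitz. The controller is
\begin{align}
u&=K\hat x+(\hat U-K\hat X)\hat v,\label{eq:u}\\
\dot{\hat x}&=A\hat x+Bu+E\hat v\qquad(t\ne t_k),\label{eq:flow}\\
\hat x(t_k^+)&=\hat x(t_k)+G_k\,\big(y-C_m\hat x-D_mu-F_m\hat v\big)(t_k),
\label{eq:jump}
\end{align}
where $\hat x$ is left-continuous. With $q$ from (\ref{eq:q}), the transmission
instants are
\begin{equation}\label{eq:sched}
t_k=T\left\lceil\frac{q^{k+k_0}}{k+k_0}\right\rceil ,
\end{equation}
where the integer $k_0\ge1$ is large enough to make them strictly increasing.

For $k<L$ let $G_k=0$. For $k\ge L$, let $M_k$ be the matrix $M$ for the
instants $s_l=t_{k+1-l}$, and let
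\[
G_k=V\ee^{Jt_k}M_k^{-1}\Pi ,
\]
where $\Pi$ is the $n\times p$ matrix with ones on the diagonal and zeros
elsewhere. This gain is real, since $VM_k^{-1}$ is the inverse of a real linear
map from the slow subspace to $\R^n$.

\begin{thm}\label{thm:up}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, let $T$ be nonresonant, and let
$0\le\beta<\gamma$ with $\alpha+\beta>0$. Then
(\ref{eq:u})--(\ref{eq:sched}) regulates the follower at rate $\beta$ in every
scenario, the signals $x,\hat x,u$ are bounded, and
\[
N(t)\le\log_qt+O(\ln\ln t).
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:up}.
\end{proof}

\begin{rem}
The schedule does not depend on $S$ or $v_0$, and the sensor receives nothing.
Thus the controller-to-sensor link of \citet{ZSAL} can be removed without losing
exact regulation and without moving the distributed observer to the sensor,
which are the costs of the two options in their Appendix~E. However, our design
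relies on the exact plant model, and the gains $G_k$ need not be bounded. Its
role is to locate the limit of what is possible.
\end{rem}

\subsection{A lower bound for all PET mechanisms}

\begin{thm}\label{thm:low}
Let Assumption~\ref{as:3} hold, let $T$ be nonresonant, and let
$0\le\beta<\gamma$ with $\alpha+\beta>0$. Fix any controller. For $\PP$-almost
every scenario, every sequence of transmission instants in $\Omega_T$ that
yields $\bar x(t)=O(\ee^{-\beta t})$ satisfies
\[
N(t)\ge\log_qt-O(\ln\ln t).
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:low}.
\end{proof}

\begin{rem}
The instants are chosen after the scenario, so the trigger may know the state
and the whole future of $w$. The reason this does not help is that $k$ instants
on the grid carry only $O(k\ln t)$ bits, whereas the prediction error is
exponential in the gaps. The idea of counting sparse transmission patterns
appears in \citet{PHL}. The restriction on the packets matters for the value of
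$q$: a packet that could hold $n$ past samples would allow the ratio $q_0\ge q$
of Theorem~\ref{thm:all}.
\end{rem}

\begin{rem}
For $\alpha>0$ and $\beta=0$, Theorems~\ref{thm:up} and~\ref{thm:low} show that
exact regulation costs no more, to leading order, than keeping the state
bounded. For $p=1$, (\ref{eq:q}) then reads $\sum_lb_l(1-q^{-l})=\gamma$, and
$\sum_l l\,b_l=\sum_ja_j$. Therefore
\[
\frac1{\ln q}\sim\frac1\gamma\sum_{\re\lambda_j>0}\re\lambda_j
\qquad(\gamma\to0).
\]
The sum is the one in the data-rate theorem \citep{TM}. For fixed $\gamma$, the
individual real parts matter, including those of the stable slow modes. Equation
(\ref{eq:q}) is analogous to the equation for the order of an interpolatory
root-finding method with memory \citep{Tr}.
\end{rem}

\subsection{General sampling periods and decay rates}

Call an upper bound on $N(t)$ \emph{achievable} if some controller and some
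fixed schedule obeying the bound regulate the follower at rate $\beta$ in every
scenario. Call a lower bound \emph{necessary} if, for every controller and
$\PP$-almost every scenario, it holds for every sequence of instants that yields
regulation at rate $\beta$.

\begin{thm}\label{thm:all}
Let Assumptions~\ref{as:1}--\ref{as:3} hold. For $0\le\beta<\gamma$:
\begin{enumerate}
\item[1)] If $\alpha+\beta<0$, then $N(t)\equiv0$ is achievable.
\item[2)] If $\alpha+\beta=0$ and all eigenvalues of $A$ with real part $\alpha$
are semisimple, then $N(t)\to\infty$ is necessary. For every nondecreasing
unbounded $\rho\ge0$, the bound $N(t)\le\rho(t)$ is achievable.
\item[3)] If $\alpha+\beta=0$ and one of these eigenvalues is not semisimple,
then $N(t)\ge\log^*t-O(1)$ is necessary and $N(t)\le n\log^*t+O(1)$ is
achievable.
\item[4)] If $\alpha+\beta>0$, put $q_0=(\alpha+\gamma)/(\alpha+\beta)$. Then
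$N(t)\ge\log_{q_0}t-O(\ln\ln t)$ is necessary and
$N(t)\le n\log_{q_0}t+O(\ln\ln t)$ is achievable.
\end{enumerate}
For $\beta=\gamma$:
\begin{enumerate}
\item[5)] If $\alpha+\gamma>0$, then $\liminf_{t\to\infty}N(t)/t>0$ is necessary
and $N(t)\le t/T+1$ is achievable.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:all}.
\end{proof}

\begin{rem}
Fix any tuning of the controller in Theorem~2 of \citet{ZSAL}, with the
distributed observer driven by the nominal leader. By their Appendix~C, the
local estimation error and $\bar x$ form a cascade of two exponentially stable
linear systems. Its inputs are the errors of the leader estimates, the
triggering error and, in our setting, $w$. If $\gamma$ is smaller than all the
decay rates involved, this controller regulates at rate $\gamma$. Under the
hypotheses of part 5), it therefore transmits at a positive fraction of the
sampling instants, $\PP$-almost surely. Its count has the optimal order for the
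rate $\gamma$, but giving up an arbitrarily small part of that rate allows
$O(\ln t)$ packets.
\end{rem}

\section{Examples}

\subsection{A golden-ratio schedule}

The followers simulated by \citet{ZSAL} have
\[
A=\begin{bmatrix}0&1\\0&-d\end{bmatrix},\qquad
B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C_m=[\,1\ \ 0\,],\qquad
d\in\{0.3,\,0.4,\,0.5\}.
\]
There the leader does not enter the measurement. We let it do so by taking any
$F_m\ne0$. Let $\gamma=1$, which is the decay rate of their thresholds, and let
$\beta=1/2$. Then $(a_1,a_2)=(1,1-d)$, and (\ref{eq:q}) becomes
$q^2=2dq+2(1-d)$. By Proposition~\ref{prop:nr}, Theorems~\ref{thm:up}
and~\ref{thm:low} apply for every $T$.

For the three values of $d$, the optimal counts are asymptotic to $\ln t$ times
approximately $2.39$, $2.23$ and $2.08$. For $d=0.5$ we get $q=(1+\sqrt5)/2$, so
the optimal instants grow at the exponential rate of the Fibonacci numbers.
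Sending the samples in pairs, as in Theorem~\ref{thm:all}, would give the larger
factor $2/\ln2\approx2.89$.

\subsection{A resonant period can be strictly better}

Take a controllable and observable follower with $p=1$, $F_m\neq0$ and
eigenvalues $1$ and $-\frac12\pm\mathrm i\omega$, where $\omega>0$. Let
$\gamma=1$ and $\beta=0$. Then $(b_1,b_2,b_3)=(\frac32,0,\frac12)$. For almost
every $T$, the optimal ratio is thus the root $q\approx1.678$ of $2q^3=3q^2+1$.

Now let $T=\pi/(2\omega)$, which satisfies Assumption~\ref{as:1}, and transmit
only at multiples of $2T$. At $s=2mT$, the scaled residual (\ref{eq:res}) of
Appendix~\ref{app:up} has the form
\[
r(s)=\theta_1\ee^{2s}+(-1)^m\theta_2\ee^{s/2}+O(\poly(s)),
\]
where $\theta_1$ is the coefficient of the unstable mode. The two oscillating
modes have merged into one.

For the last two instants $s_1>s_2$, the determinant of this system has modulus
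at least $(1-\ee^{-3T})\ee^{2s_1+s_2/2}$. Hence $\theta_1$ is recovered with
error at most $\poly(s_1)\ee^{-3s_1/2-s_2/2}$. Correcting only the unstable mode
of $\hat x$ gives
\[
\|x(t)-\hat x(t)\|\le\poly(t)\big(\ee^{\,t-3s_1/2-s_2/2}+\ee^{-t/2}\big).
\]
Steps 3 and 4 of Appendix~\ref{app:up} now apply with the weights
$(\frac32,\frac12)$ and the period $2T$. They give asymptotic regulation with
the ratio $(3+\sqrt{17})/4\approx1.781$. The count falls from about $1.93\ln t$
to about $1.73\ln t$. Hence nonresonance cannot be omitted from
Theorem~\ref{thm:low}.

\section{Conclusions}

When the leader is known up to $O(\ee^{-\gamma t})$, regulation at a rate below
$\gamma$ needs at most logarithmically many sensor packets. In the logarithmic
regime and for nonresonant periods, (\ref{eq:q}) gives the exact constant, and
periodic event triggering cannot improve on a fixed schedule to leading order.
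For resonant periods and non-generic multi-output plants, we have determined the
constant only within a factor $n$. Its exact value in those cases, and in the
$\log^*t$ regime, remains open.

\appendix

\section{Proof of Proposition~\ref{prop:nr}}\label{app:nr}

\begin{proof}
We treat $M$ and $M'$ together. Let $m$ be the size of the matrix, and let
$\mu_1,\dots,\mu_m$ be the diagonal entries of $J$ that belong to its columns.
Write $\tau_j=Tk_j$ with integers $k_1\ge\dots\ge k_m\ge0$, and put $H=k_1+2$.
We must bound the modulus of the determinant from below by
$cH^{-\kappa}\exp(T\sum_jk_j\re\mu_j)$.

\emph{Step 1. Reduction for $p=1$.}
By observability, the entries of $\Phi$ are linearly independent functions. The
last $n-1$ coordinate vectors span a $J$-invariant subspace. So, for either
matrix, the column functions form a basis of the span of the functions
$s^{l_i}\ee^{\mu_is}$, where $l_i$ runs through $0,1,\dots$ within each group of
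equal $\mu_i$. Up to a nonzero factor independent of the $k_j$, the determinant
is therefore
\[
\Delta(T)=\det\big[k_j^{\,l_i}\ee^{\mu_iTk_j}\big]_{j,i},\qquad k_1>\dots>k_m .
\]
In case 3), let $\Delta(T)$ denote the determinant itself.

\emph{Step 2. Real eigenvalues.}
Put $z_i=\ee^{\mu_iT}>0$. We use the bialternant formula for Schur polynomials
\citep[Sections I.3 and I.5]{Mac}, passing to the limit when some $z_i$
coincide. It shows that $\Delta(T)$ is its value at
$(k_1,\dots,k_m)=(m-1,\dots,0)$ times the Schur polynomial in $z_1,\dots,z_m$ of
the partition $(k_j-m+j)_j$. The first factor is a nonzero confluent Vandermonde
determinant. The second has nonnegative coefficients, and it contains
$\prod_jz_j^{k_j-m+j}$ with coefficient one. This proves 1).

\emph{Step 3. One exponent cannot cancel.}
In cases 2) and 3), fix the $k_j$ and regard $T$ as a variable. Then $\Delta(T)$
is a sum, over the permutations $\pi$, of terms $d_\pi\ee^{\omega_\pi T}$. Here
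$\omega_\pi=\sum_j\mu_{\pi(j)}k_j$ and $|d_\pi|\le H^\kappa$. With
$\omega_*=\sum_j\mu_jk_j$, summation by parts gives
\[
\omega_*-\omega_\pi=\sum_{j<m}(k_j-k_{j+1})\sum_{i\le j}(\mu_i-\mu_{\pi(i)}).
\]
In particular, $\re(\omega_*-\omega_\pi)\ge0$.

Choose $\varepsilon_0>0$ so that the functional $\re+\varepsilon_0\im$ is
strictly decreasing along the distinct values of $\mu_1,\dots,\mu_m$. On an
inner sum, this functional is zero if the multisets
$\{\mu_{\pi(i)}\}_{i\le j}$ and $\{\mu_i\}_{i\le j}$ agree. Otherwise it is at
least a positive constant. Hence $\omega_\pi=\omega_*$ if the multisets agree at
every $j$ with $k_j>k_{j+1}$, and $|\omega_\pi-\omega_*|\ge c$ in all other
cases.

The total coefficient $d_*$ of $\ee^{\omega_*T}$ is thus a product of
determinants of diagonal blocks. In case 2) these are Vandermonde determinants
of distinct integers, one for each group of equal $\mu_i$. In case 3) they are
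minors of $C_mV$. In both cases $|d_*|\ge c$, and
\[
f(T):=\ee^{-\omega_*T}\Delta(T)=d_*+\sum_{r=1}^{R}d_r\ee^{\omega_rT},
\]
with $R<m!$, $|d_*|,|d_r|\le H^\kappa$, $\re\omega_r\le0$ and
$c\le|\omega_r|\le H^\kappa$.

\emph{Step 4. Small values of $f$ are rare.}
The operator $\prod_r(1-\omega_r^{-1}d/dT)$ has bounded coefficients and maps
$f$ to $d_*$. So there is $c_0>0$, independent of the $k_j$, such that
\[
\max_{0\le l\le R}|f^{(l)}(T)|\ge c_0\qquad\text{for all }T\ge0 .
\]
Also $|f^{(l)}(T)|\le H^{\kappa}$ for $l\le R+1$ and $T\ge0$. Consequently, a
unit interval $\mathcal I\subset[0,\infty)$ splits into at most $H^{\kappa_1}$
subintervals, with $\kappa_1$ a constant, on each of which some $\re f^{(l)}$ or
$\im f^{(l)}$ with $l\le R$ has modulus at least $c_0/2$.

We use the following sublevel estimate \citep{CCW}. If $g$ is real and smooth,
$l\ge1$, and $|g^{(l)}|\ge1$ on an interval, then the set where
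$|g|\le\varepsilon$ has measure at most $c_l\varepsilon^{1/l}$, with $c_l$
depending only on $l$. It follows that, for $0<\varepsilon\le1$,
\[
\operatorname{meas}\{T\in\mathcal I:|f(T)|\le\varepsilon\}
\le cH^{\kappa_1}\varepsilon^{1/m!}.
\]
Take $\varepsilon=H^{-m!(\kappa_1+m+2)}$. There are at most $H^m$ tuples $(k_j)$
for each $H$, so these measures have a finite sum. By the Borel--Cantelli lemma,
almost every $T$ satisfies $|f(T)|>\varepsilon$ for all but finitely many
tuples. Each $f$ is analytic and not identically zero, so almost every $T$ is a
zero of none of them. The finitely many exceptions are then absorbed in the
constant. This proves 2) and 3).
\end{proof}

\section{Proof of Theorem~\ref{thm:up}}\label{app:up}

\begin{proof}
Constants may depend on the scenario in this proof.

\emph{Step 1. Reduction to a constant unknown.}
Let $x^o$ solve (\ref{eq:flow}) without jumps, with the same input $u$ and with
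$x^o(0)=\hat x(0)$. Then
\[
\tfrac{d}{dt}\big(\ee^{\gamma t}(x-x^o)\big)
=(A+\gamma I)\,\ee^{\gamma t}(x-x^o)+\ee^{\gamma t}E(v-\hat v),
\]
and the forcing term is bounded. On the stable and center subspaces of
$A+\gamma I$, the solution grows at most polynomially. On the unstable subspace,
it is a homogeneous solution plus the bounded solution obtained by integrating
backwards from infinity. Hence, for some constant $\vartheta\in\CC^n$,
\[
x(t)-x^o(t)=\ee^{-\gamma t}\big(V\ee^{Jt}\vartheta+O(\poly(t))\big),
\]
and
\begin{equation}\label{eq:res}
r(s):=\ee^{\gamma s}\big(y-C_mx^o-D_mu-F_m\hat v\big)(s)
=\Phi(s)\vartheta+O(\poly(s)).
\end{equation}

\emph{Step 2. The observer interpolates the last packets.}
On $(t_k,t_{k+1}]$ we have
$\hat x=x^o+\ee^{-\gamma t}V\ee^{Jt}\hat\vartheta_k$, where $\hat\vartheta_k=0$
for $k<L$. For $k\ge L$, (\ref{eq:jump}) reads
\[
M_k(\hat\vartheta_k-\hat\vartheta_{k-1})
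=\Pi\big(r(t_k)-\Phi(t_k)\hat\vartheta_{k-1}\big).
\]
This update makes the rows of $M_k$ that belong to $t_k$ match the corresponding
entries of $r(t_k)$. It leaves the values of the other rows of $M_k$ unchanged.
A row of $M_k$ that belongs to $t_j$, $j\geq L$, is also a row of
$M_j,\dots,M_{k-1}$. So, for $k\ge2L-1$, all $n$ rows match the data.

By (\ref{eq:res}), $\|M_k(\hat\vartheta_k-\vartheta)\|\le\poly(t_k)$. Part 1) of
Lemma~\ref{lem:cramer}, together with $\Psi\ge-\gamma t$, now gives
\begin{equation}\label{eq:err}
\ee^{\beta t}\|x(t)-\hat x(t)\|
\le\poly(t)\exp\Big((\alpha+\beta)t-\sum_lb_lt_{k+1-l}\Big),
\qquad t\in(t_k,t_{k+1}].
\end{equation}

\emph{Step 3. The schedule.}
Put $j=k+k_0+1$. By (\ref{eq:sched}), $t_{k+1}\le T(q^j/j+1)$ and
$t_{k+1-l}\ge Tq^{j-l}/(j-1)$. By (\ref{eq:q}), the exponent in (\ref{eq:err})
is at most
\[
(\alpha+\beta)\,T\Big(1-\frac{q^j}{j(j-1)}\Big).
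\]
On the other hand, $\poly(t)\le\ee^{cj}$. Thus $x-\hat x=o(\ee^{-\beta t})$.
Moreover, $t_k\le t$ implies $q^{k+k_0}\le(k+k_0)t/T$, which gives the bound on
$N(t)$.

\emph{Step 4. Regulation.}
By (\ref{eq:u}), Assumption~\ref{as:2} and the boundedness of $v_*$,
\[
\bar u=K\bar x+K(\hat x-x)+O(\ee^{-\gamma t}).
\]
Substitute this into (\ref{eq:bar}). Since $A+BK+\gamma I$ is Hurwitz,
$\bar x$, $\bar u$ and $e$ are $o(\ee^{-\beta t})$, and $x,\hat x,u$ are
bounded. The same argument shows that $x-\hat x=O(\ee^{-\gamma t})$ implies
regulation at rate $\gamma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

Fix a controller and consider the scenario (\ref{eq:scen}). For a finite set
$\sigma\subset\Omega_T$, let $\bar x^\sigma$ be the trajectory obtained when
packets are sent exactly at the instants of $\sigma$. By causality, any actual
trajectory agrees at time $t$ with $\bar x^\sigma$, where $\sigma$ is the set of
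instants used before $t$.

By (\ref{eq:bar}) and Lemma~\ref{lem:bump},
\begin{equation}\label{eq:traj}
\bar x^\sigma(t)=\ee^{At}\xi+z(t)+g_{\sigma,t},\qquad
g_{\sigma,t}=\int_0^t\ee^{A(t-\tau)}B\bar u(\tau)\,d\tau .
\end{equation}
For $s\in\sigma$, the measurement $y(s)$ is the sum of
\[
\eta_s=C_m\ee^{As}\xi+\ee^{-\gamma s}\nu_s
\]
and a Borel function of the earlier packets. By induction, $g_{\sigma,t}$ is a
Borel function of the $\eta_s$ with $s\in\sigma$, $s<t$. We call the instants
$(H+\frac12)T$, $H=0,1,\dots$, \emph{midpoints}. The function $z$ vanishes at
every midpoint.

\begin{lem}\label{lem:ball}
Let $t$ be a midpoint. Let $0\neq\zeta\in\CC^{n_x}$ satisfy $\|\zeta\|\le1$ and
$\ee^{\gamma s}\|C_m\ee^{As}\zeta\|\le1$ for all $s\in\sigma$. Then, for every
$\varepsilon>0$,
\[
\PP\big(\|\bar x^\sigma(t)\|\le\varepsilon\big)
\le\frac{c\,(1+|\sigma|)\,\varepsilon}{\|\ee^{At}\zeta\|},
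\]
where $c$ depends only on $n_x$, $p$ and $\delta$.
\end{lem}

\begin{proof}
Replacing $\zeta$ by its real or imaginary part loses at most a factor $2$, so
let $\zeta$ be real. The vector $(\xi,(\nu_s)_{s\in\sigma})$ is uniform on the
cube $\mathcal Q=[-\delta,\delta]^d$, where $d=n_x+p|\sigma|$. The event is a
Borel subset $\mathcal B$ of $\mathcal Q$. Put
\[
h=\big(\zeta,(-\ee^{\gamma s}C_m\ee^{As}\zeta)_{s\in\sigma}\big),\qquad
\ell=3\varepsilon/\|\ee^{At}\zeta\| .
\]
Translation by $\ell h$ leaves every $\eta_s$, $s\in\sigma$, unchanged. By
(\ref{eq:traj}), it adds to $\bar x^\sigma(t)$ a fixed vector of norm
$3\varepsilon$. The sets $\mathcal B+j\ell h$, $j=0,1,\dots$, are therefore
disjoint.

The entries of $h$ have modulus at most one. So, for $j\le\delta/(d\ell)$, these
sets lie in $(1+1/d)\mathcal Q$, whose volume is at most $\ee$ times that of
$\mathcal Q$. There are at least $\delta/(d\ell)$ such $j$. Hence
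$\PP(\mathcal B)\le\ee\,d\ell/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
\emph{Step 1. Infinitely many packets are needed.}
For a fixed finite $\sigma$, a small multiple of an eigenvector for $\lambda_1$
is admissible in Lemma~\ref{lem:ball}. So there is a constant $c_\sigma$ such
that, at every midpoint and for every $R>0$,
\begin{equation}\label{eq:finite}
\PP\big(\|\bar x^\sigma(t)\|\le R\,\ee^{-\beta t}\big)
\le c_\sigma R\,\ee^{-(\alpha+\beta)t}.
\end{equation}
The right side tends to zero, and there are countably many $\sigma$. Thus,
almost surely, no finite $\sigma$ yields $\bar x^\sigma=O(\ee^{-\beta t})$.

\emph{Step 2. A bound for all sets of instants at once.}
Let $t=(H+\frac12)T$ and $\sigma\subset\{0,T,\dots,HT\}$ with $|\sigma|\ge L$.
Let $s_1>\dots>s_L$ be the largest elements of $\sigma$. The vector in part 2)
of Lemma~\ref{lem:cramer} is admissible in Lemma~\ref{lem:ball}. Hence, for a
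large enough constant $\kappa_0$, the inequality
\begin{equation}\label{eq:all}
\ln\|\bar x^\sigma(t)\|\ge\alpha t-\sum_lb_ls_l-(|\sigma|+\kappa_0)\ln(H+2)
\end{equation}
fails with probability at most $(H+2)^{-|\sigma|-3}$.

There are at most $(H+1)^k$ sets of size $k$, and $k\le H+1$. So the probability
that (\ref{eq:all}) fails for some $\sigma$ is at most $(H+2)^{-2}$. By the
Borel--Cantelli lemma, almost surely (\ref{eq:all}) holds for all large $H$ and
all such $\sigma$.

\emph{Step 3. A recursion for the instants.}
Fix a scenario outside the null sets of Steps 1 and 2. Take any sequence $(t_k)$
that yields $\bar x=O(\ee^{-\beta t})$. It is infinite by Step~1. Apply
(\ref{eq:all}) with $t=t_{k+1}-T/2$ and $\sigma=\{t_1,\dots,t_k\}$. For all
large $k$, we obtain
\begin{equation}\label{eq:rec}
(\alpha+\beta)\,t_{k+1}\le\sum_{l=1}^Lb_l\,t_{k+1-l}+c_1k\ln(2+t_{k+1}),
\end{equation}
where $c_1$ may depend on the scenario and on the sequence. After $c_1$ is
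enlarged, this holds for all $k\ge L$.

\emph{Step 4. Solving the recursion.}
Fix $m\ge L$ and put
\[
\theta_k=t_k+\frac{c_1m\ln(2+t_{m+1})}{\gamma-\beta}.
\]
Since $\sum_lb_l=(\alpha+\beta)+(\gamma-\beta)$, (\ref{eq:rec}) implies
\[
(\alpha+\beta)\,\theta_{k+1}\le\sum_lb_l\,\theta_{k+1-l},\qquad L\le k\le m .
\]
The weights $b_l$ are nonnegative. So (\ref{eq:q}) and induction give
$\theta_k\le\theta_Lq^k$ for $1\le k\le m+1$. Hence
$t_{m+1}=O\big(mq^m\ln(2+t_{m+1})\big)$ as $m\to\infty$. This first gives
$\ln t_{m+1}=O(m)$, and then $t_{m+1}=O(m^2q^m)$. Finally, take $m=N(t)$ and use
$t<t_{m+1}$. We get $N(t)\ge\log_qt-2\log_q\ln t-O(1)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

\begin{proof}
For the upper bounds we use (\ref{eq:u})--(\ref{eq:flow}) with different resets.
By Step~4 of Appendix~\ref{app:up}, it suffices to estimate
$\tilde x=x-\hat x$. Between resets,
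$\dot{\tilde x}=A\tilde x+O(\ee^{-\gamma t})$. Using no reset at all proves
part 1). In the other parts $\alpha>-\gamma$, so $n\ge1$.

\emph{Step 1. Bursts.}
A \emph{burst ending at $s$} consists of the $n$ packets at
$s-(n-1)T,\dots,s$. We use disjoint bursts, and we reset only the slow component
of $\hat x$, at the end of each burst. The fast component of $\tilde x$ is then
always $O(\ee^{-\gamma t})$.

At an instant $\tau$ of the burst, the innovation in (\ref{eq:jump}) equals
$C_m\ee^{A(\tau-s)}\tilde x_{\rm slow}(s)+O(\ee^{-\gamma s})$. By
Assumption~\ref{as:1} and the Hautus test, the sampled slow subsystem is
observable. So a fixed linear map of these $n$ innovations returns
$\tilde x_{\rm slow}(s)$ up to $O(\ee^{-\gamma s})$. Adding the result to
$\hat x$ gives $\tilde x(s^+)=O(\ee^{-\gamma s})$. Until the next reset,
variation of constants yields
\begin{equation}\label{eq:burst}
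\ee^{\beta t}\|\tilde x(t)\|
\le c\,(1+t-s)^{n}\,\ee^{(\alpha+\beta)t-(\alpha+\gamma)s}.
\end{equation}
The polynomial factor is absent if the eigenvalues with real part $\alpha$ are
semisimple.

\emph{Step 2. The upper bounds.}
Let $s_1<s_2<\cdots$ be the ends of the bursts.

In part 2), the right side of (\ref{eq:burst}) is $c\,\ee^{-(\gamma-\beta)s}$.
So any infinite sequence of bursts works, however sparse.

In part 3), put $\varepsilon=(\gamma-\beta)/(2n)$, take $s_1$ large, and let
$s_{j+1}=T\lceil\ee^{\varepsilon s_j}/T\rceil$. On $(s_j,s_{j+1}]$ the right
side of (\ref{eq:burst}) is $O(\ee^{-(\gamma-\beta)s_j/2})$. The numbers
$\theta_j=\varepsilon s_j/2$ satisfy $\theta_{j+1}\ge\ee^{\theta_j}$. So there
are at most $\log^*t+O(1)$ bursts up to time $t$.

In part 4), choose the ends of the bursts by (\ref{eq:sched}), with $q_0$ in
place of $q$ and $k_0$ large. Step~3 of Appendix~\ref{app:up} then applies with
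the single weight $\alpha+\gamma$.

In part 5), let the bursts follow each other without a gap. Then $t-s\le nT$,
and the right side of (\ref{eq:burst}) is bounded for $\beta=\gamma$.

\emph{Step 3. The lower bounds in parts 2) and 4).}
In part 2), (\ref{eq:finite}) holds with $\alpha+\beta=0$. By Fatou's lemma, the
event $\bar x^\sigma=o(\ee^{-\beta t})$ has probability at most $c_\sigma R$ for
every $R>0$. It is therefore a null event, for each of the countably many finite
sets $\sigma$.

In part 4), let $\zeta_0$ be an eigenvector for $\lambda_1$, and let
$s=\max\sigma$. For small $c$, the vector
$\zeta=c\,\ee^{-(\alpha+\gamma)s}\zeta_0$ is admissible in
Lemma~\ref{lem:ball}, and $\|\ee^{At}\zeta\|$ is a constant times
$\ee^{\alpha t-(\alpha+\gamma)s}$. This replaces Lemma~\ref{lem:cramer}, which
was the only use of nonresonance in Appendix~\ref{app:low}. The proof there now
applies with $L=1$ and $b_1=\alpha+\gamma$, for which the root of (\ref{eq:q})
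is $q_0$.

\emph{Step 4. The lower bound in part 3).}
There is a generalized eigenvector $\zeta_1$ for which $\|\ee^{At}\zeta_1\|$
lies between two positive multiples of $(1+t)\ee^{-\beta t}$, for all $t\ge0$.
For $s\in\Omega_T$ and small $c$, the vector
$\zeta=c\,(1+s)^{-1}\ee^{-(\gamma-\beta)s}\zeta_1$ is admissible in
Lemma~\ref{lem:ball} for every $\sigma\subset[0,s]$.

Fix $\Lambda>\gamma+(\ln2)/T$, and let $t(s)$ be the first midpoint after
$\ee^{\Lambda s}$. Then
\[
\PP\big(\ee^{\beta t(s)}\|\bar x^\sigma(t(s))\|\le1+s\big)
\le c\,(1+s)^3\,\ee^{(\gamma-\Lambda)s}.
\]
There are $2^{s/T+1}$ such sets $\sigma$, so these probabilities have a finite
sum over $s$ and $\sigma$. Almost surely, therefore, any sequence that yields
$\bar x=O(\ee^{-\beta t})$ has an instant in $(s,t(s))$ for all large
$s\in\Omega_T$. Such a sequence is infinite, and
$t_{k+1}\le\ee^{\Lambda t_k}+T$ for large $k$. The numbers
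$\theta_k=2\Lambda t_k$ then satisfy $\theta_{k+1}\le\ee^{\theta_k}$ for large
$k$. This gives $N(t)\ge\log^*t-O(1)$.

\emph{Step 5. The lower bound in part 5).}
Fix an integer $R\ge1$, a midpoint $t=(H+\frac12)T$, and a set
$\sigma\subset\{0,T,\dots,HT\}$. Let $\mathcal E$ be the event that
$\|\bar x^\sigma(s)\|\le R\,\ee^{-\gamma s}$ for all $s\in\sigma\cup\{t\}$.

The map from $(\xi,(\nu_s)_{s\in\sigma})$ to
$(\xi,(\ee^{\gamma s}\eta_s)_{s\in\sigma})$ has unit Jacobian. So the new
variables have a joint density of at most $(2\delta)^{-n_x-p|\sigma|}$. On
$\mathcal E$, (\ref{eq:traj}) constrains them in two ways.
\begin{itemize}
\item Since $z(s)=O(\ee^{-\gamma s})$ uniformly, each $\ee^{\gamma s}\eta_s$
lies in a ball of radius $cR$ whose center is determined by the earlier
$\eta$'s.
\item Given all the $\eta_s$, the vector $\xi$ lies in the intersection of
$[-\delta,\delta]^{n_x}$ with a slab of width
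$2R\,\ee^{-\gamma t}/\|\ee^{At}\|\le2R\,\ee^{-(\alpha+\gamma)t}$.
\end{itemize}
Integrate first over $\xi$, and then over the $\ee^{\gamma s}\eta_s$ from last
to first. For some $\Gamma\ge1$ that depends on $R$, but not on $\sigma$ or $t$,
this gives
\[
\PP(\mathcal E)\le\Gamma^{1+|\sigma|}\,\ee^{-(\alpha+\gamma)t}.
\]

For $0<\varepsilon<1$, the number of sets with $|\sigma|\le\varepsilon(H+1)$ is
at most $(\ee/\varepsilon)^{\varepsilon(H+1)}$. Choose $\varepsilon$ so small
that $\varepsilon\ln(\ee\Gamma/\varepsilon)<(\alpha+\gamma)T$. Then the sum of
$\PP(\mathcal E)$ over these sets and over $H$ is finite. Almost surely,
therefore, any sequence that yields $\|\bar x(t)\|\le R\,\ee^{-\gamma t}$ for
all $t$ satisfies $\liminf N(t)/t\ge\varepsilon/T$. Taking the union of the null
sets over $R$ completes the proof.
\end{proof}

\end{document}
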